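# Community Detection in Wide Rating Matrices with Two-Sided Graph Side-Information: Sharp Thresholds and a Polynomial Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact recovery of two communities of $n$ users from their ratings of $m\gg n\log n$ items, a social graph, and an item similarity graph of bounded average degree. The items are too numerous to be recovered. We show that the Kesten–Stigum threshold of the item graph nevertheless governs the number of ratings needed. With two item genres, this number has order $(mn\log n)^{1/2}$ below the threshold, $m^{1/3}(n\log n)^{2/3}$ at it, and $n\log n$ above it. We find the sharp constant and prove a strong converse in all three cases. With any number of genres below the threshold, we give a polynomial-time algorithm and a low-degree lower bound that match, including the constant. With many genres, exhaustive search can succeed with $O(n\log n)$ ratings in this same regime, which exhibits a polynomial gap. The formulas also show that the two graphs reinforce each other on an open set of parameters.

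**Key words.** Community detection, graph side-information, stochastic block model, Kesten–Stigum threshold, low-degree polynomials.

**AMS subject classifications.** 62H30, 68Q87, 94A15, 60K35.

## 1. Introduction

Recommender systems compensate for scarce ratings by using similarity graphs of users and of items. Ahn et al. [3] determined how many ratings a social graph saves. Zhang, Tan, and Suh [29] added an item graph and asked whether the two graphs have a synergistic effect. Their task is to recover every user and every item. The resulting sample complexity is a maximum of terms, none of which involves both graphs, and the synergy they identify arises where two terms coincide.

Requiring all items to be recovered hides the way in which an item graph informs us about *users*. It also excludes large catalogues, in which most items have no rating. We therefore ask how many ratings are needed to recover the users when the items cannot be recovered, and whether that number can be attained efficiently.

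We keep the movie example of [29]. There are two communities of users with opposite tastes and $q$ genres of movies. The learner sees randomly sampled ratings, a user graph of logarithmic degree, and a movie graph of bounded average degree. Both graphs follow the stochastic block model (SBM). The signal-to-noise ratio of the movie graph is denoted by $\lambda$, and $\lambda=1$ is its Kesten–Stigum (KS) threshold.

**Main Contributions.** Table 1 lists the orders of magnitude.

1. For two genres we determine the sharp sample complexity for every $\lambda$, including the critical value.
2. For every $q$ and $\lambda<1$, we give a polynomial-time algorithm and show that low-degree polynomials cannot improve on its constant. The lower bound resolves mean squared errors of order $1/n$, which is the scale of exact recovery.
3. For large $q$ there are graphs with $\lambda<1$ that, given unlimited computation, are almost as useful as knowing every genre.

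Table 1: Number of ratings needed to recover all users

| Movie graph | Estimators | Sample complexity |
|---|---|---|
| $q=2$, $\lambda<1$ | unrestricted | $(mn\log n)^{1/2}$ |
| $q=2$, $\lambda=1$ | unrestricted | $m^{1/3}(n\log n)^{2/3}$ |
| $q=2$, $\lambda>1$ | unrestricted | $n\log n$ |
| any $q$, $\lambda<1$ | polynomial time (upper bound), low degree (lower bound) | $(mn\log n)^{1/2}$ |
| large $q$, $\lambda=1/2$ (Example 3.7) | unrestricted | $n\log n$ |

**Related Works.** The framework of [3, 29] has been extended to efficient algorithms [28], general rating alphabets [15], and hierarchies [10]. These works also recover the preferences for every item. Without graphs, our problem is the rating analogue of the high-dimensional bipartite SBM. For that model, Florescu and Perkins [11] found the weak recovery threshold. The order of the exact recovery threshold was obtained, up to constant factors, in [22, 6]; see also [23].

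For the sparse SBM alone, the KS threshold was predicted in [8] and established for two communities in [19, 17, 20]. With more communities, inefficient estimators can cross it [2, 5], whereas low-degree polynomials cannot [14, 25]. A factor $1/(1-\lambda)$ related to ours appears in the weak recovery threshold of the contextual SBM [9, 16].

We build on several earlier ideas. Our algorithm extends the reduction of [11] from pairs of ratings of one movie to pairs joined by a path, and it is initialized as in [12]. Our exponents are Chernoff–Hellinger divergences [1]. Comparison with a supervised problem is used in [21], and change of measure in [27]. Low-degree estimation was formalized in [24], and Lemma 5.1 is a form of the dual certificate method of Sohn and Wein [25]. The appendix uses the cavity method [4] and decorrelation by extra observations [18, 7], with the relative precision required at criticality.

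**Outline.** Section 2 describes the model and Section 3 states the results. Sections 4 and 5 prove achievability and the converses. Section 6 lists open problems. Appendix A analyzes the posterior of the movies.

## 2. Problem statement

### 2.1. Notation

Limits are taken as $n\to\infty$, and "whp" means with probability tending to one. Positive constants $c,C$ may change from line to line and may depend on all fixed parameters. We write $f(z)=1-\sqrt{1-z^2}$, so that $z^2/2\le f(z)\le z^2$.

### 2.2. Model

We assume $m/(n\log n)\to\infty$ and $\log m=o(n)$. User labels $u_i\in\{\pm1\}$ and genres $\sigma_j\in[q]$ are independent and uniform. A fixed function $h:[q]\to(-1,1)$ has mean zero and mean square $\delta^2>0$. Put $x_j=h(\sigma_j)$.

For $q=2$ we have $x_j=\delta v_j$ with $v_j\in\{\pm1\}$. This is the rating model of [29] with typical movies and personalization probability $(1-\delta)/2$.

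### 2.3. Observations

Given the labels, the following variables are independent.

1. The ratings $Y_{ij}\in\{0,\pm1\}$, where $\mathbb P(Y_{ij}=y)=p(1+yu_ix_j)/2$ for $y=\pm1$. The sample complexity is $N=nmp$. The mean number of ratings per movie is $t=np$.
2. The edges of the row graph $G_1$. Their probability is $a_1\log n/n$ within communities and $b_1\log n/n$ across, where $a_1,b_1>0$.
3. The edges of the column graph $G_2$. Their probability is $(d/m)(1+\rho\,\varphi(\sigma_j,\sigma_{j'}))$, where $\varphi(a,b)=q\mathbf 1\{a=b\}-1$, $d>0$, and $-1/(q-1)<\rho<1$.

The parameters $q,h,a_1,b_1,d,\rho$ are fixed and known. The qualities of the graphs are $I_1=(\sqrt{a_1}-\sqrt{b_1})^2$ and $\lambda=d\rho^2$. We assume $I_1<2$, the range in which $G_1$ alone is insufficient. Taking $I_1=0$ or $\rho=0$ amounts to removing the corresponding graph.

### 2.4. Objective

**Definition 2.1 (Exact recovery).** An estimator $\hat u(Y,G_1,G_2)$ achieves exact recovery if $P_{\rm suc}=\mathbb P(\hat u\in\{u,-u\})\to1$.

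Our computational lower bound applies to a class larger than the usual low-degree polynomials.

**Definition 2.2.** Let $\mathcal J$ be the set of movies rated by user 1. The *view of radius $r$* consists of:

- $u_2,\dots,u_n$, the graph $G_1$, and row 1 of $Y$;
- the status in $G_2$ of every pair with an endpoint at distance less than $r$ from $\mathcal J$;
- the columns of $Y$ at distance at most $r$ from $\mathcal J$.

The class $\mathcal P(r,D)$ consists of the polynomials of degree at most $D$ in the edge and rating indicators whose coefficients are arbitrary functions of this view.

## 3. Main results

Define

$$
\kappa=\Big(1-\frac{I_1}2\Big)n\log n,\qquad \Gamma=\sum_{k\ge0}d^kf(\delta^2\rho^k),\qquad \bar f=\frac1q\sum_{a\in[q]}f(h(a)).
$$

The series $\Gamma$ converges exactly when $\lambda<1$.

For $q=2$ we also need the belief propagation map $\mathcal B$. Given a law $\mu$ on $[-1,1]$, draw a uniform sign $v$ and a Poisson process $(z_k)$ of intensity $d(1+\rho vz)\mu(dz)$. Then $\mathcal B\mu$ is the law of $\tanh\sum_k\operatorname{artanh}(\rho z_k)$. Yu and Polyanskiy [26, Theorem 1 and Corollary 3] proved that $\mathcal B$ has at most one mean-zero fixed point other than the point mass at zero. For $\lambda>1$ such a fixed point $\mu^*$ exists, as Appendix A also shows. Put $\Gamma_\infty=\int f(\delta z)\,\mu^*(dz)$ and

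$$
N^*=\begin{cases}\sqrt{m\kappa/\Gamma}, & \lambda<1,\ q\ge2,\\[2pt] \delta^{-2}m^{1/3}(2\kappa)^{2/3}, & \lambda=1,\ q=2,\\[2pt] \kappa/\Gamma_\infty, & \lambda>1,\ q=2.\end{cases}\tag{3.1}
$$

In every case $N^*=o(m)$, so almost all movies are unrated.

**Theorem 3.1.** *Fix $\epsilon\in(0,1)$.*

*(a) If $\lambda<1$ and $N\ge(1+\epsilon)N^*$, a polynomial-time estimator achieves exact recovery.*

*(b) If $q=2$, $\lambda\ge1$, and $N\ge(1+\epsilon)N^*$, exact recovery is possible.*

*(c) There is a constant $C_\epsilon$, depending only on $\epsilon$, with the following property. Suppose that $\delta\ge\epsilon$, $\max|h|\le1-\epsilon$, $\rho>0$, and $\lambda\ge C_\epsilon(\rho+1/q)\log q$. Then exact recovery is possible when $N\ge(1+\epsilon)\kappa/\bar f$.*

**Remark 3.2.** The estimators in (b) and (c) take exponential time. For $q=2$, the quantity $\kappa/\bar f$ is the user term in the threshold of [29].

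**Theorem 3.3.** *Fix $\epsilon,\gamma\in(0,1)$.*

*(a) If $q=2$ and $N\le(1-\epsilon)N^*$, then $P_{\rm suc}\to0$ for every estimator.*

*(b) If $\lambda<1$, $n^{1+\gamma}\le m\le n^{1/\gamma}$, and $N\le(1-\epsilon)N^*$, then for some $c>0$ and all large $n$,*

$$
\inf_{F\in\mathcal P(c\log n,\,n^c)}\mathbb E(F-u_1)^2\ge n^{-1+c}.
$$

*(c) If $N\le(1-\epsilon)\kappa/\bar f$, then $P_{\rm suc}\to0$ for every estimator, even one that knows all genres.*

**Remark 3.4.** By (b), estimating the products $u_iu_n$ by polynomials of degree $n^c$ incurs total expected squared error $\Omega(n^c)$. Above $N^*$, in contrast, a member of $\mathcal P(O(1),0)$ has error $o(1/n)$; see Subsection 4.2. Thus $N^*$ is the sharp threshold for this class. Like other low-degree bounds, (b) is evidence of computational hardness. It does not rule out all polynomial-time algorithms, or nonlinear postprocessing of a polynomial.

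**Example 3.5 (A graph that looks like noise).** For $q=2$ and $\lambda<1$, the graph $G_2$ is contiguous to an Erdős–Rényi graph [19]. It still divides the sample complexity by $\sqrt{\Gamma/f(\delta^2)}$. This factor is at least $(2(1-\lambda))^{-1/2}$, which is unbounded as $\lambda\uparrow1$.

**Example 3.6 (Synergy).** Let $q=2$. Without a column graph, $G_1$ multiplies the sample complexity by $(1-I_1/2)^{1/2}$. A critical column graph raises the exponent to $2/3$, and a supercritical one raises it to $1$. Hence the joint saving strictly exceeds the product of the separate savings whenever $0<I_1<2$ and $\lambda\ge1$. For instance, a row graph with $I_1=3/2$ saves a factor of two alone and a factor of four when $\lambda>1$.

**Example 3.7 (A polynomial gap).** Let $q$ be a large even constant, $h=\pm1/2$, $\rho=1/q$, $d=q^2/2$, and $m=n^3$. Then $\lambda=1/2$ and Theorem 3.1(c) applies. The unrestricted sample complexity is $\Theta(n\log n)$, while the low-degree threshold is $\Theta(n^2\sqrt{\log n})$.

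## 4. Proof of Achievability

By discarding ratings at random, we may assume equality in each hypothesis on $N$.

### 4.1. From scores to exact recovery

**Lemma 4.1.** *Let $T_1,\dots,T_n$ be computed from $(Y,G_2)$. Suppose that for some fixed $\eta>0$, whp and up to a global sign,*

$$
\sum_i e^{-u_iT_i}\le n^{I_1/2-\eta}.\tag{4.1}
$$

*Then exact recovery is possible with polynomial additional time.*

*Proof.* By (4.1), the signs $\tilde u_i$ of the scores have $o(n)$ errors. Let

$$
T_i'=\tfrac12\log(a_1/b_1)\sum_{i'\sim i}\tilde u_{i'},
$$

where the sum is over neighbors in $G_1$. Condition on $u$ and the scores. Whp both communities have size $(1+o(1))n/2$. Independence of the edges then gives

$$
\mathbb Ee^{-u_iT_i'}\le\exp\Big\{\tfrac12\big(2\sqrt{a_1b_1}-a_1-b_1+o(1)\big)\log n\Big\}=n^{-I_1/2+o(1)}.
$$

Output the signs of $T_i+T_i'$. By Markov's inequality and (4.1), some sign is wrong with probability at most $n^{-\eta+o(1)}$. ∎

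### 4.2. Proof of Theorem 3.1(a)

Let $\Gamma_r$ be the sum defining $\Gamma$ restricted to $k\le r$. Fix $r$ and $\eta>0$ with $(1-\eta)(1+\epsilon)\Gamma_r>\Gamma$.

Call two observed ratings *close* if their movies are within distance $r$ in $G_2$. A *couple* is a pair of close ratings, neither of which is close to a third rating. Its *length* is the distance between its movies, and its *sign* is the product of its ratings. The algorithm has three steps.

1. Put each couple in a first batch with probability $\eta$, and otherwise in a second batch.
2. Let $A_{ii'}$ be the sum of the signs of the first-batch couples of length zero with users $i,i'$. Maximize $\operatorname{tr}(AX)$ over positive semidefinite $X$ with unit diagonal. Let $\tilde u$ be the signs of a top eigenvector of the maximizer.
3. For each second-batch couple of length $k$ with distinct users $i,i'$, add its sign times $\tilde u_{i'}\operatorname{artanh}(\delta^2\rho^k)$ to $T_i$. Do the same with $i$ and $i'$ interchanged.

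Define the *hidden sign* of a couple as its sign times $u_iu_{i'}$. The neighborhoods of $G_2$ converge locally to a labeled Poisson($d$) Galton–Watson tree, and their sizes have bounded moments. On this tree, $\mathbb Ex_jx_{j'}=\delta^2\rho^k$ at distance $k$. Since $t\to0$, the number of couples with length $k$ and hidden sign $\pm$ has mean

$$
(1+o(1))\,mt^2d^k(1\pm\delta^2\rho^k)/4.\tag{4.2}
$$

Its variance is $O(mt^2)$ by the Efron–Stein inequality. Indeed, resampling one entry, one movie pair, or one genre contributes $O(pt)$, $O(t^2/m)$, or $O(t^2)$, respectively. As $mt^2\asymp n\log n$, the counts concentrate.

Condition on $u$, $G_2$, the multiset of values $u_iY_{ij}$ in each column, and the batches. The users of different couples are then independent. They form a uniform pair, constrained to be distinct when the length is zero.

Hence $\mathbb EA=c_n(uu^\top-I)$ with $c_n\asymp\log n/n$. By Hoeffding's inequality and a union bound, whp $a^\top(A-\mathbb EA)b=O(n\sqrt{\log n})$ for all sign vectors $a,b$. Grothendieck's inequality extends this bound to $|\operatorname{tr}((A-\mathbb EA)X)|$ for all feasible $X$. Comparing the maximizer with $uu^\top$ gives $u^\top Xu\ge(1-o(1))n^2$. Since $\operatorname{tr}X=n$, the vector $\tilde u$ has $o(n)$ errors up to a global sign.

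Condition also on $\tilde u$. Each second-batch couple contributes to $T_i$ with probability $(2+o(1))/n$. Its other user is then correctly labeled with probability $1-o(1)$. We have the identity

$$
\tfrac{1+z}2e^{-\operatorname{artanh}z}+\tfrac{1-z}2e^{\operatorname{artanh}z}=1-f(z).
$$

Together with (4.2), it gives

$$
\mathbb Ee^{-u_iT_i}\le\exp\{-(1-\eta+o(1))\,mt^2\Gamma_r/n\}\le n^{-(1+\epsilon)(1-I_1/2)}.
$$

Markov's inequality yields (4.1). ∎

To verify Remark 3.4, use the true labels of the other users in $T_1$ and $T_1'$. The sign of $T_1+T_1'$ is then a function of the view of radius $2r+1$. The counts (4.2) violate a fixed relative tolerance with probability $O(1/(n\log n))$. So this sign is wrong with probability $o(1/n)$.

### 4.3. Selection from a list

For vectors in $\mathbb R^m$ write $\langle a,b\rangle=p\sum_ja_jb_j$ and $\|a\|^2=\langle a,a\rangle$. Consider vectors $z$ with $|z_j|\le\max|h|$, and put

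$$
\Phi(z)=p\sum_jf(z_j),\qquad w(z)_j=\frac{z_j}{\sqrt{1-z_j^2}},\qquad J(z)=\Phi(z)+\langle x-z,w(z)\rangle.
$$

Given $x$, the score $T_i=\sum_jY_{ij}\operatorname{artanh}z_j$ of a fixed vector $z$ satisfies

$$
\mathbb Ee^{-u_iT_i}=\prod_j\Big(1-p+p\,\frac{1-x_jz_j}{\sqrt{1-z_j^2}}\Big)\le e^{-J(z)}.\tag{4.3}
$$

**Lemma 4.2.** *Fix $\eta>0$ and split the users into a fixed number $R\ge4$ of nearly equal blocks. Suppose that from $G_2$ and the rows of any $R-3$ blocks one can compute a list of at most $2^n$ vectors which whp contains a vector $z$ with*

$$
\|z\|^2\le C\log n,\qquad J(z)\ge(1-I_1/2+\eta)\log n.
$$

*Then exact recovery is possible.*

*Proof.* Use one of the three remaining blocks for validation and the other two as targets. Delete all vectors with $\|z\|^2>C\log n$, and condition on $u$, $x$, and the list.

For a validation user $i$, the sum $\sum_jY_{ij}w(z)_j$ has mean $u_i\langle x,w(z)\rangle$. By Bernstein's inequality, it deviates by more than $(\eta/4)\log n$ with probability at most $2n^{-c}$. Half of the validation users therefore deviate with probability $e^{-\Omega(n\log n)}$.

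A union bound shows that, whp and for every $z$ in the list, the median of the absolute values of these sums estimates $|\langle x,w(z)\rangle|$ within $(\eta/4)\log n$. Now $J(z)-\langle x,w(z)\rangle$ is a known even function of $z$. We can thus select $\hat z$ with

$$
\max\{J(\hat z),J(-\hat z)\}\ge(1-I_1/2+\eta/2)\log n.
$$

By (4.3) and Markov's inequality, its scores satisfy (4.1) on the target blocks, up to a sign and with $\eta/3$ in place of $\eta$.

Repeat this with target blocks $1$ and $k$, for $k=2,\dots,R$. Align the signs by majority agreement on block 1, and apply Lemma 4.1. ∎

### 4.4. Proof of Theorem 3.1(b)

We introduce a supervised experiment. Given $x$, let $Z_{j,y}(s)$, for $y=\pm1$, be independent Poisson processes in $s$ with rates $t(1+yx_j)/2$. Let $\mathcal F_s$ be generated by $G_2$ and these processes up to time $s$. Put $z(s)=\mathbb E[x\mid\mathcal F_s]$.

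**Lemma 4.3.** *Let $q=2$ and $N=\beta N^*$ with $\beta>0$ fixed. Let $\nu=1,\frac12,0$ for $\lambda<1$, $\lambda=1$, $\lambda>1$, respectively. For every sequence $s\in[1/2,2]$,*

$$
\frac{\Phi(z(s))}{(1-I_1/2)\log n}-\beta(\beta s)^\nu\to0\quad\text{in }L^1.
$$

*Proof.* See Appendix A. ∎

In particular, $\mathbb E\|z(2)\|^2=O(\log n)$.

**Lemma 4.4.** *Suppose $\mathbb E\|z(2)\|^2=O(\log n)$, and let $\theta=n^{-\eta}$ with $0<\eta<1$. Every fixed open subinterval of $[1/2,2]$ contains a time $s=s_n$ with*

$$
V:=\mathbb E\|z(s+\theta)-z(s)\|^2=O(\theta\log n).
$$

*At this time, $\langle x-z(s),w\rangle\to0$ in probability for every $\mathcal F_s$-measurable $w$ with $|w_j|\le C|z_j(s)|$.*

*Proof.* The interval contains $\Omega(1/\theta)$ disjoint windows of length $\theta$, and martingale increments are orthogonal. This gives $s$.

Consider the increment of $(n\theta)^{-1}\sum_jw_j(Z_{j,+}-Z_{j,-})$ over the window. Given $x$ and $\mathcal F_s$, it has mean $\langle x,w\rangle$ and variance $\|w\|^2/(n\theta)$. The conditional expectation is at least as accurate, so

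$$
\mathbb E\langle x-z(s+\theta),w\rangle^2=O(\log n/(n\theta)).
$$

Also, $\mathbb E|\langle z(s+\theta)-z(s),w\rangle|=O(\sqrt{V\log n})$. Both bounds vanish. ∎

Now take $\beta=1+\epsilon$ and $R$ so large that $1-4/R>1/\beta$. Choose $s\in(1/\beta,1-4/R)$ by Lemma 4.4.

For each movie independently, select a Poisson($sn$) number of the training users. Enough users are available for all movies, except with probability $me^{-cn}=o(1)$. The counts of the values $u_iY_{ij}$ among the selected users have the law of $Z(s)$.

For each labeling of the training users, compute the posterior mean as if that labeling were true. The resulting list contains $z(s)$. By Lemmas 4.3 and 4.4, whp $\|z(s)\|^2=O(\log n)$ and

$$
J(z(s))\ge(1+\epsilon-o(1))(1-I_1/2)\log n.
$$

Lemma 4.2 completes the proof. ∎

### 4.5. Proof of Theorem 3.1(c)

Let $\hat\sigma\in[q]^m$ maximize

$$
\sum_{j<j'}\Big(\mathbf 1\{j\sim j'\}-\frac dm\Big(1+\frac{\rho(q-2)}2\Big)\Big)\mathbf 1\{\hat\sigma_j=\hat\sigma_{j'}\}.
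$$

Call a pair of movies *discordant* for a partition if exactly one of that partition and $\sigma$ puts them together. Each discordant pair lowers the expected objective by $dq\rho/(2m)$.

By Bernstein's inequality, a partition with at least $\eta m^2/q$ discordant pairs scores at least as much as $\sigma$ with probability at most $\exp\{-c\eta m\lambda/(\rho+1/q)\}$, where $c$ is absolute. If $C_\epsilon>2/(c\eta)$, a union bound excludes all such partitions whp.

Assign to each class of $\hat\sigma$ its most frequent genre. If a movie's genre is not a strict majority in its class, then the movie has at least as many discordant partners as its genre has members. Whp this number is at least $m/(2q)$. So at most $4\eta m$ movies receive the wrong genre.

List the vectors $z_j=h(\psi(\hat\sigma_j))$ over all maps $\psi:[q]\to[q]$. One of them satisfies $J(z)\ge mp(\bar f-C_\epsilon'\eta-o(1))$, and all satisfy $\|z\|^2\le mp=O(\log n)$. Since $\bar f\ge\epsilon^2/2$, we can choose $\eta$ depending only on $\epsilon$ so that Lemma 4.2 applies. ∎

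## 5. Proof of Converse

### 5.1. Proof of Theorem 3.3(a) and (c)

Give each cell independent Poisson counts of ratings $y=\pm1$, with means $p(1+yu_ix_j)/2$. Keeping one random rating in every nonempty cell yields the original model with sample probability $1-e^{-p}=p(1-o(1))$. For (a) it therefore suffices to treat the Poisson model with $N=\beta N^*$ and fixed $\beta\in(1/2,1)$.

For (c), take $N=\beta\kappa/\bar f$ and include $\sigma$ in $\mathcal F_0$. Then $z(s)=x$, and the conclusion of Lemma 4.3 holds with $\nu=0$.

In both cases, for a small fixed $\eta>0$, Lemma 4.4 provides $s\in(1,1/\beta)$ such that $z=z(s)$ satisfies

$$
\Phi(z)+\tfrac12I_1\log n\le(1-4\eta)\log n\quad\text{whp}.\tag{5.1}
$$

Fix an integer $k$ and disjoint sets $B_1,\dots,B_k$ of $\lfloor n^{1-2\eta}\rfloor$ users. Let $A$ be the set of remaining users. Reveal $u_A$ and $\mathcal F_s$. A row multiplied by its label is an increment of $Z$ of length $1/n$, so the rows of $A$ may be taken to be part of this information.

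**Step 1: planting ambiguous users.** Condition on $x$ and the revealed information. Let $P_\xi$ be the law of the ratings, and the edges to $A$, of a user with label $\xi$. Define $\tilde P_\xi$ by giving every such edge probability $\sqrt{a_1b_1}\log n/n$ and giving the ratings the means

$$
\Lambda^\xi_{j,y}=\frac p2\sqrt{1-z_j^2}\;\frac{1+\xi yx_j}{1+\xi yz_j}.
$$

The rating part of ${\rm KL}(\tilde P_\xi\|P_\xi)$ is affine in $x$. It equals $\Phi(z)+\langle x-z,w\rangle$ with $|w_j|\le C|z_j|$. The graph part is $(I_1/2+o(1))\log n$. The log-likelihood ratio has variance $O(\log n)$ under $\tilde P_\xi$. By (5.1), Lemma 4.4, and Chebyshev's inequality, whp

$$
\tilde P_\xi\big(d\tilde P_\xi/dP_\xi>n^{1-3\eta}\big)=o(1).\tag{5.2}
$$

Given signs $\xi_1,\dots,\xi_k$, alter the model as follows. In each $B_l$ choose a uniform user, give that user label $\xi_l$, and draw that user's data from $\tilde P_{\xi_l}$. The density of the altered model with respect to the original is

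$$
\prod_{l=1}^k\frac1{|B_l|}\sum_{i\in B_l}2\cdot\mathbf 1\{u_i=\xi_l\}\frac{d\tilde P_{\xi_l}}{dP_{\xi_l}}(\text{data of }i).
$$

Truncate the likelihood ratios as in (5.2). Each truncated average has mean $1-o(1)$ and variance $O(n^{-\eta})$, and the remainder has mean $o(1)$. The two models are therefore within $o(1)$ in total variation.

We may now work in the altered model, with independent uniform signs $\xi_l$. Reveal the identities of the planted users and all other labels. Their edges to $A$ carry no information, and whp they have no other edges.

The rows of the other users in $\bigcup_lB_l$ can be generated from increments of $Z$ in $(s,s+\theta/4]$. Given its label, a planted row can be generated by thinning a further increment of length $O(1/n)$. By the chain rule and the independence of the signs, the information about $(\xi_l)$ in the rows is at most $k\mathcal I$. Here

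$$
\mathcal I=I(\xi;\text{one planted row}\mid\mathcal F_{s+\theta/2}).
$$

Fano's inequality gives $P_{\rm suc}\le\mathcal I/\log2+1/k+o(1)$. It remains to show that $\mathcal I\to0$.

**Step 2: a planted row hides its label.** Let $U(\tau)$ and $U'(\tau')$ be conditionally independent Poisson processes with rates $\Lambda^\xi$ and $\Lambda^+$, where $\tau\le1$ and $\tau'\le\log n$. Let $\mathcal H$ be generated by $\mathcal F_{s+\theta/2}$ and their paths up to these times. Put $\mathcal I(\tau,\tau')=I(\xi;\mathcal H)$. This function is nondecreasing in each variable, is at most $\log2$, and vanishes at $\tau=0$.

For a coordinate with rate $\Lambda$, write $\ell=\mathbb E[\Lambda\mid\mathcal H,\xi]$ and $\bar\ell=\mathbb E[\Lambda\mid\mathcal H]$. Expanding over a short time interval, as in [13], shows that this coordinate supplies information at rate $\mathbb E[\ell\log(\ell/\bar\ell)]$. All rates are of order $p$, so this is comparable to $\mathbb E(\ell-\bar\ell)^2/p$. Comparing the two processes gives

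$$
\partial_\tau\mathcal I\le C\,\partial_{\tau'}\mathcal I+\frac Cp\sum_{j,y}\mathbb E\big(\mathbb E[\Lambda^+_{j,y}-\Lambda^-_{j,y}\mid\mathcal H,\xi]\big)^2.
$$

Now $\Lambda^+_{j,y}-\Lambda^-_{j,y}=py(x_j-z_j)/\sqrt{1-z_j^2}$. Moreover, $(\mathcal H,\xi)$ can be generated from $\mathcal F_{s+\theta}$ by thinning. By Jensen's inequality, the last term is at most $CV$.

Integrating over $[0,1]\times[0,\log n]$ yields

$$
\mathcal I(1,0)\le C/\log n+CV\to0.
$$

Since $k$ was arbitrary, $P_{\rm suc}\to0$. ∎

### 5.2. Proof of Theorem 3.3(b)

We show that the view leaves user 1 ambiguous with probability much larger than $1/n$. We then show that a low-degree polynomial of the remaining data cannot remove this ambiguity.

We begin with a general bound. Consider finitely many *slots* that are independent given a latent variable $\Theta$. Each slot is either empty or holds one *atom* $e$, which occurs with probability $p_e(\Theta)>0$. The probability that a slot is empty does not depend on $\Theta$ and is at least $1-p_0$.

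A *pattern* $\alpha$ is a set of atoms in distinct slots. For a bounded function $\xi$ of $\Theta$, put

$$
p_\alpha=\prod_{e\in\alpha}p_e,\qquad \mu(\alpha)=\frac{\mathbb E[\xi p_\alpha]}{\mathbb Ep_\alpha},\qquad K(\alpha)=\sum_{\beta\subseteq\alpha}(-1)^{|\alpha\setminus\beta|}\mu(\beta).
$$

**Lemma 5.1.** *Every polynomial $F$ of degree at most $D$ in the atom indicators satisfies*

$$
\mathbb E(F-\xi)^2\ge\operatorname{Var}\xi-(1-p_0)^{-D}\sum_{1\le|\alpha|\le D}K(\alpha)^2\,\mathbb Ep_\alpha.\tag{5.3}
$$

*Proof.* Put $\zeta_e=\mathbf 1_e-p_e\mathbf 1_\varnothing/p_\varnothing$, where $\varnothing$ is the event that the slot of $e$ is empty. Let

$$
U=\sum_{1\le|\alpha|\le D}K(\alpha)\prod_{e\in\alpha}\zeta_e.
$$

Given $\Theta$, we have $\mathbb E\zeta_e=0$, and $\mathbb E\zeta_e\mathbf 1_{e'}=p_e\mathbf 1\{e=e'\}$ within a slot. For $|\alpha|\le D$, Möbius inversion therefore gives

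$$
\mathbb E[U\mathbf 1_\alpha]=(\mu(\alpha)-\mu(\varnothing))\,\mathbb Ep_\alpha=\mathbb E[(\xi-\mathbb E\xi)\mathbf 1_\alpha].
$$

Thus $U$ and $\xi-\mathbb E\xi$ have the same projection onto polynomials of degree at most $D$. It follows that $\mathbb E(F-\xi)^2\ge\operatorname{Var}\xi-\mathbb EU^2$.

Terms of $U$ on different sets of slots are orthogonal. Within a slot, the conditional covariance matrix of $(\zeta_e)$ is

$$
\operatorname{diag}(p_e)+(p_ep_{e'})/p_\varnothing\preceq\operatorname{diag}(p_e)/p_\varnothing.
$$

Taking tensor products proves (5.3). ∎

**Step 1: making absent edges uninformative.** Enlarge $G_2$ with auxiliary edges, allowing at most one edge per pair. An auxiliary edge has probability $(d'/m)(1+\rho'\varphi)$, where $\rho'=-d\rho/d'$ and $d'$ is a large constant. The positions of all edges now form an Erdős–Rényi graph of mean degree $\bar d=d+d'$, independent of the labels.

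For an edge $e$, let $\rho_e\in\{\rho,\rho'\}$ according to its type. Put $\bar\lambda=d\rho^2+d'\rho'^2$. Define $\bar\Gamma$ like $\Gamma$, but summing over all sequences of edge types. Since $f(z)\le z^2$,

$$
\bar\Gamma-\Gamma\le\delta^4\big((1-\bar\lambda)^{-1}-(1-\lambda)^{-1}\big).
$$

Choose $d'\ge2$ so large that all these probabilities are positive, $\bar\lambda<1$, and $\bar\Gamma\le(1+\epsilon)\Gamma$.

Let $S=n^{\gamma/10}$, and let $r$ be the largest integer with $\bar d^{\,r}\le\sqrt S$. From now on, the view is the view of radius $r$ in the enlarged graph, including edge types. It determines the original view. Conditionally on it, Lemma 5.1 applies to the unrevealed slots, with $\Theta=(u_1,\sigma)$ and $\xi=u_1$. We will use

$$
mpt=O(\log n),\qquad t=O\big(n^{-\gamma/2}\sqrt{\log n}\big).\tag{5.4}
$$

**Step 2: ambiguous views.** Call the view *good* if its edges form a forest in which each tree has exactly one movie of $\mathcal J$ (its root), at most $S$ movies, and at most one rating by another user.

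The movies at depth $r$ form the *boundary*. For a boundary movie $b$, let $\rho_b$ be the product of the $\rho_e$ on its path to the root. Put $W=\sum_b\rho_b^2$. Let $L$ be the log-likelihood ratio of $u_1$ given the view.

Let $\mathcal A$ be the event that the view is good and

$$
|L|\le(\log n)^{2/3},\qquad|\mathcal J|\le mp\log n,\qquad W\le mp\bar\lambda^r\log n.
$$

We claim that $\mathbb P(\mathcal A)\ge n^{-1+c}$.

Call a movie *irregular* if its ball of radius $r$ has a cycle, more than $S$ movies, or at least two ratings by other users. Branching process domination bounds the $k$-th moment of the ball size by $C_k\bar d^{\,rk}$. So a movie is irregular with probability $O(S^2/m+t^2S^2)$. By (5.4), the expected number of irregular movies in $\mathcal J$ is $o(1)$. The expected number of pairs in $\mathcal J$ with intersecting balls is $O(mp^2S)=o(1)$.

Condition on $u_2,\dots,u_n$ and on the positions of all movie edges and of the other users' ratings. Consider the product experiment that reveals the edges of user 1 and selects each movie independently with probability $p$. For each selected regular movie, it independently generates the types and ratings in that movie's ball. On the event that all selected movies are regular and have disjoint balls, this experiment agrees with the true one.

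In a regular ball the edge types are independent. Given these types and the other rating, user 1 gives rating $y$ with probability $(1+yu_1z)/2$. Here $z=\pm\delta^2\prod_e\rho_e$, with the product along the path to the other rating, and $z=0$ if there is no other rating.

Movie $j$ therefore has Bhattacharyya coefficient $1-p\omega_j$, where $\omega_j$ is the mean of $f(z)$ over the types. Set $\omega_j=0$ for irregular movies. Counting paths gives

$$
\mathbb E\,p\sum_j\omega_j\le mpt\,\bar\Gamma\le(1-\epsilon)(1-I_1/2)\log n.
$$

By Markov's inequality, with probability at least $\epsilon/2$ the sum is at most $(1-\epsilon/2)(1-I_1/2)\log n$. The edges of user 1 contribute a coefficient $n^{-I_1/2+o(1)}$ whp. On these events, the two laws $P_\pm$ of the product experiment have Bhattacharyya coefficient $\varrho\ge n^{-1+c}$.

Let $\tilde P=\sqrt{P_+P_-}/\varrho$. This is a product law. Under it, the log-likelihood ratio of the product experiment is a sum of independent symmetric terms with total variance $O(\log n)$. Each outcome at a single movie has at most twice its probability under $(P_++P_-)/2$.

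Before tilting and conditioning, $\mathbb E|\mathcal J|=mp$ and $\mathbb EW\le mp\bar\lambda^r$. Markov's and Chebyshev's inequalities thus give $\tilde P(\mathcal A)=1-o(1)$, outside a set of conditionings of probability $o(1)$. The claim follows from $(P_++P_-)/2\ge\varrho\tilde P$.

On $\mathcal A$ we also have

$$
\operatorname{Var}(u_1\mid\text{view})=\cosh^{-2}(L/2)=n^{-o(1)}.\tag{5.5}
$$

**Step 3: the coefficients $K(\alpha)$.** Fix a view in $\mathcal A$. The posterior of $(u_1,\sigma)$ is a product of factors, one for each revealed movie edge or rating, times a prior on $u_1$ coming from $G_1$. Movies outside the view have independent uniform genres.

Regard a pattern $\alpha$ of unrevealed atoms as a graph in which each rating is an edge to its own leaf. If an outside movie meets exactly one atom, that atom's factor integrates to one, so $K(\alpha)=0$. Likewise, $K(\alpha)=0$ if some component of $\alpha$ misses the boundary.

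Every remaining pattern splits into $s\le D$ *segments*. A segment is a path, possibly closed, whose interior consists of outside movies of degree two. Its ends are boundary movies, rating leaves, or outside movies of degree at least three.

Integrating out the interior of a segment leaves a factor $1+\varphi\prod_e\rho_e$ or $1\pm h\prod_e\rho_e$. These factors are bounded above and away from zero. So each has the form $e^g$ with

$$
\|g\|_\infty\le C\prod_e|\rho_e|.
$$

An incomplete segment integrates to one. Hence the alternating sum defining $K(\alpha)$ may be taken over sets of whole segments.

Contract each tree of the view that meets $\alpha$ to a single node. Call the resulting components of $\alpha$ its *clusters*. We claim that

$$
|K(\alpha)|\le(CD)^{Cs}\prod_{\text{movie edges }e\in\alpha}|\rho_e|\;\prod_{\text{clusters}}\max_b|\rho_b|,\tag{5.6}
$$

where each maximum is over the boundary movies that the cluster uses.

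To prove this, absorb the trees that miss $\alpha$ into the prior on $u_1$. In each other tree, keep only the part spanned by the ratings and the boundary movies used by $\alpha$; the rest integrates to one. The kept parts split into $O(s)$ further segments, counting the ratings of user 1.

For a set $\mathcal E$ of segments, let $\mu[\mathcal E]$ be the mean of $u_1$ when only their factors are present. Let $K[\mathcal E]$ be its Möbius transform. Then $K(\alpha)$ is the sum of $K[\mathcal E]$ over the $2^{O(s)}$ sets $\mathcal E$ that contain all segments of $\alpha$.

Replace each factor $e^g$ by $e^{\tau_gg}$. This expresses $K[\mathcal E]$ as the integral, over $\tau\in[0,1]^{\mathcal E}$, of the joint cumulant of $u_1$ and the functions $g$. The partition formula for cumulants gives

$$
|K[\mathcal E]|\le(CD)^{Cs}\prod_{g\in\mathcal E}\|g\|_\infty.
$$

Finally, $K[\mathcal E]=0$ unless every segment of $\mathcal E$ is connected to $u_1$ within $\mathcal E$. In that case $\mathcal E$ contains, for each cluster, a full path from a root to a boundary movie of the cluster. This proves (5.6).

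**Step 4: summation.** Give an edge atom weight $d\rho^2/m$ or $d'\rho'^2/m$ according to its type, and give a rating atom weight $p/2$. Give a cluster with $s$ segments the product of its atom weights times $(CD)^{Cs}\max_b\rho_b^2$.

The segment factors are bounded, so $\mathbb Ep_\alpha$ is at most $C^s$ times the product of the base rates $d/m$, $d'/m$, and $p/2$ of its atoms. By (5.6), the sum in (5.3) is at most $e^{\mathcal Z}-1$, where $\mathcal Z$ is the total weight of all clusters.

Consider a cluster with $b\ge1$ trees, $a$ segment ends on those trees, $w$ outside branch points, and $\ell$ ratings. Its cycle rank after contraction is $k=s-\ell-b-w+1\ge0$. Put

$$
\chi=\ell+(b-1)+k=s-w.
$$

Counting segment ends gives $2s\ge a+\ell+3w$. Consequently,

$$
\chi\ge1,\qquad s\le3\chi,\qquad a-b\le\ell+(b-1)+2k-1.\tag{5.7}
$$

There are at most $(CD)^{Cs}$ contracted shapes with $s$ segments. For a given shape we sum over its realizations as follows.

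- A segment between two movies contributes at most $\sum_{j\ge1}\bar\lambda^j/m\le C/m$.
- A segment ending in a rating contributes at most $t\sum_{j\ge0}\bar\lambda^j\le Ct$.
- Each branch point has at most $m$ locations.
- The end attaining the maximum in (5.6) contributes $W$.
- The first end on each other tree has at most $|\mathcal J|S$ locations, and every remaining end on a tree has at most $S$.

The first two bounds are where $\bar\lambda<1$ is used. Put $\zeta=S(t+|\mathcal J|S/m+S/m)$. By (5.7), the product of these contributions is at most $C^s$ times

$$
W\,t^\ell(|\mathcal J|S/m)^{b-1}m^{-k}S^{a-b}\le(W/S)\,\zeta^\chi.
$$

On $\mathcal A$, the bounds (5.4) give $\zeta\le n^{-\gamma/4}$ and $W\zeta/S=O(\bar\lambda^r\log^2n)$. Since $r\asymp\log n$, taking $D=n^c$ with $c$ small enough yields

$$
\mathcal Z\le\frac WS\sum_{\chi\ge1}\big((CD)^C\zeta\big)^\chi\le n^{-c'}
$$

for some $c'>0$. Also $(1-p_0)^{-D}\le2$, since $p_0=\max\{p,\bar d/m\}$.

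By Lemma 5.1 and (5.5), every $F\in\mathcal P(r,D)$ has conditional mean squared error at least $n^{-o(1)}$ on $\mathcal A$. Multiplying by $\mathbb P(\mathcal A)$ and decreasing $c$ completes the proof. ∎

## 6. Conclusion and future directions

When the items cannot be recovered, the KS threshold of the item graph determines the exponent of the sample complexity for two genres. Below that threshold, a single series $\Gamma$ gives the exact value of the graph to low-degree estimators for any number of genres. Three questions remain open.

1. Can the critical rate $m^{1/3}(n\log n)^{2/3}$ be attained in polynomial time?
2. What is the unrestricted threshold for $q\ge3$ outside the range of Theorem 3.1(c)?
3. Can Theorem 3.3(b) be complemented by a reduction from community detection below the KS threshold?

## Appendix A. Proof of Lemma 4.3

Here $q=2$. The *system $(k,t)$* has $k$ movies with labels $v_j$ and edge probabilities $(d/m)(1+\rho v_jv_{j'})$. Each movie has Poisson($t$) observations, each equal to $v_j$ with probability $(1+\delta)/2$. We take $k=(1+o(1))m$.

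Let $\mathcal D$ be the data and $M_j=\mathbb E[v_j\mid\mathcal D]$. Define

$$
Q=\frac1m\sum_jM_j^2,\qquad H=\frac1m\sum_jf(\delta M_j),\qquad e_2(k,t)=\mathbb EM_1^2,\qquad e_4(k,t)=\mathbb EM_1^4.
$$

By Jensen's inequality, $e_2$ and $e_4$ are nondecreasing in both arguments.

**Proposition A.1.** *In the system $(m,t)$ with $t\to0$, the following limits hold in $L^1$.*

*(i) If $\lambda<1$ and $mt^2\to\infty$, then $H/t\to\Gamma$.*

*(ii) If $\lambda=1$ and $mt^{3/2}\to\infty$, then $H/\sqrt t\to\delta^3/2$.*

*(iii) If $\lambda>1$ and $mt\to\infty$, then $H\to\Gamma_\infty$.*

Lemma 4.3 follows, because $\Phi(z(s))=(N/n)H$ in the system $(m,sN/m)$. In each case the quantity required to diverge has order $n\log n$.

The function $\sqrt{f(\delta\,\cdot)}$ is Lipschitz on $[-1,1]$. If $(k_-,t_-)\le(m,t)\le(k_+,t_+)$ coordinatewise, orthogonality of conditional expectations therefore gives

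$$
\mathbb E\Big(\sqrt{H(m,t)}-\sqrt{H(k_-,t_-)}\Big)^2\le C\big(\mathbb EQ(k_+,t_+)-\mathbb EQ(k_-,t_-)\big).\tag{A.1}
$$

This lets us work at well-chosen nearby parameters.

### A.1. Adding one movie

Add a movie $0$ to the system $(k,t)$, and mark quantities of the enlarged system by $+$. With $M_0=0$,

$$
\Delta:=\mathbb EQ^+-\mathbb EQ=\frac1m\,\mathbb E\sum_{j=0}^k(M_j^+-M_j)^2\ge\mathbb E\big(\sqrt{Q^+}-\sqrt Q\big)^2.\tag{A.2}
$$

Given $\mathcal D$, let $P$ be the joint law of $v_0$, its observations, and its edges. Define $\tilde P$ in the same way, except that the edges are independent given $v_0$, with probabilities $(d/m)(1+\rho v_0M_j)$. Put $\Xi=\chi^2(P\|\tilde P)$.

**Lemma A.2.** *For $T>0$,*

$$
\int_0^T\mathbb E\,\Xi\,dt\le\frac Cm\big(e_2(k,2T)+e^{-mT}\big).
$$

*Proof.* Expanding $dP/d\tilde P$ in products of centered edge indicators gives

$$
\Xi\le\sum_{r\ge2}(C/m)^r\sum_{|\mathcal S|=r}\Big(\mathbb E\Big[\prod_{j\in\mathcal S}(v_j-M_j)\,\Big|\,\mathcal D\Big]\Big)^2.
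$$

Fix $l\in\mathcal S$. Replace every other $v_j$ in the product by $y_j/\delta$, where $y_j$ is a fresh observation. This preserves the conditional expectation. By Cauchy–Schwarz, its square is at most

$$
(2/\delta)^{2r}\,\mathbb E\big[(\mathbb E[v_l\mid\mathcal D,y]-M_l)^2\mid\mathcal D\big].
$$

Let $\bar e(i)$ be $\mathbb EM_1^2$ when exactly $i$ observations are placed at independent uniform movies. Let $X_t$ be Poisson($kt$). Summing over $\mathcal S$ gives

$$
\mathbb E\,\Xi\le\sum_{r\ge2}\frac{C^r}{r!}\,\mathbb E[\bar e(X_t+r)-\bar e(X_t)].
$$

Now $\int_0^T\mathbb P(X_t=i)\,dt=\mathbb P(X_T>i)/k$. By telescoping, the integral of the last expectation is at most $(r/k)\,\mathbb E\bar e(X_T+r)$.

For $r\le kT$, an independent copy of $X_T$ is at least $r$ with probability at least $1/2$. Hence $\mathbb E\bar e(X_T+r)\le2e_2(k,2T)$. The terms with $r>kT$ sum to $O(e^{-mT}/m)$. ∎

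Under $\tilde P$, let $X_0$ be the posterior mean of $v_0$ given its own observations. Let $X_j$ be its posterior mean given only the status of the pair $\{0,j\}$. Let $B$ be its posterior mean given all of these. Write $\Psi=\tilde{\mathbb E}B^2$.

For $1/m\le t\le2$, put $\iota=t^2+1/m$. Direct calculation gives

$$
S_2:=\sum_j\tilde{\mathbb E}X_j^2=\lambda Q+t\delta^2+O(\iota),\qquad S_4:=\sum_j\tilde{\mathbb E}X_j^4=\frac{\lambda\rho^2}m\sum_jM_j^4+O(t).
$$

Also $S_2\ge\lambda Q$ and $\sum_j(\tilde{\mathbb E}X_j^2)^2=O(\iota)$.

**Lemma A.3.** *We have*

$$
\Psi\le S_2-cS_2^2+C\iota,\qquad\tilde{\mathbb E}B^4\le S_4+CS_2^2,\tag{A.3}
$$

$$
\Psi=S_2-S_2^2+O(S_2S_4+S_2^3+\iota),\tag{A.4}
$$

$$
\big|\mathbb E[(M_0^+)^2\mid\mathcal D]-\Psi\big|\le2\Xi+C\sqrt{\Xi\,(S_2^2+S_4)}.\tag{A.5}
$$

*Proof.* Start from $X_0$ and reveal the pairs one at a time. Write $s_j=\tilde{\mathbb E}X_j^2$, and let $\Psi_j$ be the second moment of the posterior mean after step $j$.

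At step $j$, the current mean $y$ becomes $(x+y)/(1+xy)$, where $x=X_j$ and $|x|\le|\rho|$. The law of $(x,y)$ has density $1+xy$ with respect to the product of its marginals, both of which are centered. Writing $\mathbb E_0$ for this product law,

$$
\Psi_j-\Psi_{j-1}=\mathbb E_0\frac{x^2(1-y^2)^2}{1+xy}.\tag{A.6}
$$

We have $(1-y^2)/(1+xy)\le1-xy-c_0y^2$ with $c_0=1-|\rho|$. So the increment is at most $s_j(1-c_0\Psi_{j-1})$. This gives $\Psi\le S_2$ and $1-c_0\Psi\ge\prod_j(1-c_0s_j)$. Since $S_2$ is bounded, the first bound in (A.3) follows.

The new fourth moment is $\mathbb E_0[(x+y)^4/(1+xy)^3]$. Apply Taylor's formula to second order in each variable. Terms linear in either variable have mean zero. The result is $\mathbb E_0x^4+\mathbb E_0y^4+O(s_j\Psi_{j-1})$, and summing gives the second bound in (A.3).

Let $g=\sum_jX_j$. Then $\tilde{\mathbb E}v_0g=S_2$ and $\tilde{\mathbb E}g^2=S_2+\sum_{i\ne j}s_is_j$. Therefore

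$$
0\le\tilde{\mathbb E}(B-g)^2=\Psi-S_2+\sum_{i\ne j}s_is_j\le S_2^2.\tag{A.7}
$$

The same identity at step $j-1$ shows that $\Psi_{j-1}=\sum_{i<j}s_i+O(S_2^2)$. Insert this into (A.6) and use

$$
\frac{(1-y^2)^2}{1+xy}=1-xy-2y^2+O(x^2y^2+y^4).
$$

Summing over $j$ proves (A.4).

Pinsker's inequality and the chain rule give

$$
\mathbb E[(M_0^+-B)^2\mid\mathcal D]\le2\Xi.\tag{A.8}
$$

Under $P$, we have $\mathbb E(M_0^+)^2=\mathbb E(2v_0B-B^2)+\mathbb E(M_0^+-B)^2$. Under $\tilde P$, we have $\tilde{\mathbb E}(2v_0B-B^2)=\Psi$. The mean of $v_0g$ is the same under both laws, since they agree on each pair $(v_0,X_j)$.

Finally, $|\mathbb E_PF-\tilde{\mathbb E}F|\le(\Xi\,\tilde{\mathbb E}F^2)^{1/2}$ for every $F$. Take $F=2v_0(B-g)-B^2$ and use (A.3) and (A.7) to obtain (A.5). ∎

Suppose now that $\lambda\le1$. The last comparison with $F=B^4$, together with (A.8), gives for any fixed $\eta>0$

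$$
\mathbb E[(M_0^+)^4\mid\mathcal D]\le(1+\eta)\tilde{\mathbb E}B^4+C_\eta\Xi.
$$

Since $\lambda\rho^2<1$ and $e_4(k,t)\le e_4(k+1,t)$, we can absorb the fourth moment on the right. Thus

$$
e_4(k+1,t)+\mathbb ES_4\le C(\mathbb ES_2^2+t+\mathbb E\,\Xi).\tag{A.9}
$$

Now combine $e_2(k,t)\le e_2(k+1,t)$ with (A.3), (A.5), (A.9), and the arithmetic–geometric mean inequality. We get

$$
\Big(1-\frac{\lambda k}m\Big)e_2(k,t)+c\,\mathbb ES_2^2\le t\delta^2+C\big(\iota+\mathbb E\,\Xi+\sqrt{t\,\mathbb E\,\Xi}\big).\tag{A.10}
$$

Below, $\eta$ denotes a sequence tending to zero sufficiently slowly.

### A.2. Case 1: $\lambda<1$

Lemma A.2 provides $t'\in[t,(1+\eta)t]$ at which $\mathbb E\,\Xi\le C/(\eta mt)=o(t)$. By (A.10) and monotonicity,

$$
e_2(m,t)\le(1+o(1))\frac{t\delta^2}{1-\lambda}.
$$

Fix $r$. Set $g_j=\delta\rho^\ell y$ if exactly one observation lies within distance $r$ of $j$, where $\ell$ is its distance and $y$ its value. Otherwise set $g_j=0$. By local convergence, both $\mathbb Ev_jg_j$ and $\mathbb Eg_j^2$ equal $t\delta^2\sum_{\ell\le r}\lambda^\ell+o(t)$. Hence

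$$
\mathbb E(M_j-g_j)^2\le\frac{t\delta^2\lambda^{r+1}}{1-\lambda}+o(t).
$$

The average $m^{-1}\sum_jf(\delta g_j)$ has mean $t\Gamma_r+o(t)$. By the Efron–Stein inequality, its variance is $O(t/m)=o(t^2)$. Use the Lipschitz property of $\sqrt{f(\delta\,\cdot)}$ and let $r\to\infty$ to obtain (i).

### A.3. Case 2: $\lambda=1$

We first find the order of the overlap. Put $k_1=\lfloor m(1+\sqrt t)\rfloor$ and

$$
X=\sup_{T\ge t}\frac{e_2(k_1,T)}{\sqrt T}<\infty.
$$

For $T\in[t,1]$ we have $mT^{3/2}\ge1$. So Lemma A.2 provides $t'\in[T,2T]$ with $\mathbb E\,\Xi\le C(X+1)T$.

Apply (A.10) at $(k_1,t')$, where $\mathbb ES_2^2\ge e_2^2$. It gives $ce_2^2\le\sqrt T\,e_2+C(X+1)T$. Therefore $X^2\le C(X+1)$, and $X=O(1)$.

Consider two boxes of parameters $(k,t')$, one just below $(m,t)$ and one just above it. Each has side lengths $\eta m\sqrt t$ and $\eta t$. By Lemma A.2, the average of $\mathbb E\,\Xi$ over a box is $O(1/(\eta m\sqrt t))$. By telescoping in $k$, the average of $\Delta$ is $O(1/(\eta m))$. Each box thus contains a point with

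$$
\mathbb E\,\Xi=o(t),\qquad\Delta=o(t^{3/2}).
$$

At this point, (A.9) and (A.10) show that $\mathbb EQ^2$, $\mathbb ES_2^2$, $\mathbb ES_4$, and $e_4(k+1,t')$ are all $O(t)$.

Put $\xi=Q^{1/2}/t^{1/4}$, and define $\xi^+$ similarly. By (A.2), $\mathbb E(\xi^+-\xi)^2=o(t)$. For a compactly supported Lipschitz function $F$, exchangeability of the movies gives

$$
\frac{k+1}m\,\mathbb E\big[F(\xi^+)(M_0^+)^2\big]=\mathbb E\big[F(\xi^+)Q^+\big].
$$

Each of the following replacements costs $o(t)$.

1. Replace $(k+1)/m=1+o(\sqrt t)$ by one. The expectation it multiplies is $O(\sqrt t)$.
2. On the left, replace $\xi^+$ by $\xi$. Here we use Cauchy–Schwarz and $e_4=O(t)$.
3. On the right, replace $(\xi^+,Q^+)$ by $(\xi,Q)$. Here we use that $a\mapsto a^2F(a)$ is Lipschitz.
4. Replace $(M_0^+)^2$ by $\Psi$, using (A.5).

On the support of $F$ we have $S_2=O(\sqrt t)$. There (A.4) gives $\Psi=Q+t\delta^2-Q^2$, with an error of absolute mean $o(t)$. We conclude that

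$$
\mathbb E\big[F(\xi)(\delta^2-\xi^4)\big]\to0.
$$

Since $\mathbb E\xi^4=O(1)$ and $F$ is arbitrary, $Q/\sqrt t\to\delta$ in $L^1$.

Finally, $H=\delta^2Q/2+O(m^{-1}\sum_jM_j^4)$, and the error has mean $O(t)$. So (ii) holds at the chosen point of each box, and (A.1) transfers it to $(m,t)$.

### A.4. Case 3: $\lambda>1$

Use boxes with side lengths $\sqrt m$ and $\eta t$. Each contains a point $(k,t')$ with $\mathbb E\,\Xi\to0$ and $\Delta\to0$. At this point let $\mu$ be the empirical law of the $M_j$.

Pass to a subsequence along which $\mu$ converges in distribution to a random law $\mu_\infty$. By Jensen's inequality, $\mathbb E(k^{-1}\sum_jM_j)^2\le1/k$. So $\mu_\infty$ has mean zero.

Under $\tilde P$, the total contribution of the absent edges and of the observations to $B$ vanishes in probability. Poisson approximation and $\mathbb E\,\Xi\to0$ then show that the conditional law of $M_0^+$ is asymptotically $\mathcal B\mu$. By (A.2), the Wasserstein distance between $\mu$ and $\mu^+$ vanishes in probability.

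For bounded Lipschitz $F$ and $G$, exchangeability gives $\mathbb E[G(\mu^+)F(M_0^+)]=\mathbb E[G(\mu^+)\int F\,d\mu^+]$. In the limit,

$$
\mathbb E\Big[G(\mu_\infty)\Big(\int F\,d\mathcal B\mu_\infty-\int F\,d\mu_\infty\Big)\Big]=0.
$$

Thus $\mu_\infty$ is almost surely a fixed point of $\mathcal B$.

Since $\lambda>1$, the weak recovery theorem [17, 20] provides a sign vector $\hat v$, computed from the graph, with $|\hat v\cdot v|\ge ck$ whp. (A slight random thinning of the edges makes the parameters independent of $k$.) As $kt'\to\infty$, the observations determine the sign of $\hat v\cdot v$ whp.

Orient $\hat v$ accordingly and take conditional expectations. We obtain $\hat v\cdot M\ge ck/2$ whp, so $\mu_\infty$ is almost surely nontrivial. By the uniqueness theorem of [26], $\mu_\infty=\mu^*$.

Both $Q$ and $H$ therefore converge at the chosen point of each box, with the same limits. Applying (A.1) proves (iii). ∎
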